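# Identification from one expectile level in functional single index models with a Gaussian covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The index of a functional single index expectile model is selected by computing conditional expectiles at a fixed level along many directions and keeping the best curve. We ask how much the whole family of curves says about the model. We assume a Gaussian covariate of infinite rank, a link that increases at least linearly at large scales and has power asymptotics, and errors with uniformly exponential tails. The error law may otherwise depend on the entire covariate. Within this class, the curves at one level determine the joint law of covariate and response, unless the level lies in an explicit countable set defined by the zeros of the Hermite polynomials. In finite rank this fails at every level, for instance when the errors are independent of the covariate and unbounded above. For the identity link it fails on a dense set of levels, and the exceptional set is exact in a version of the theorem for models with exponentially close tails. That set contains at most one pair $\{q,1-q\}$ of algebraic numbers besides $1/2$. Versions for quantiles and for Gaussian random fields are also proved.

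**Keywords:** functional data; expectile function; functional index; identifiability; Cramér–Wold theorem; heat equation; Hermite polynomials

**Mathematics Subject Classification:** 62G08, 62R20, 62E10

## 1. Introduction

In finance and insurance, a conditional distribution is often reported through one risk measure at one prescribed level. The same figure may, however, be reported under many scenarios, each of which fixes the value of one linear factor. Expectiles, introduced by Newey and Powell [1], suit this purpose because they are elicitable and, at levels above $1/2$, coherent [2]. When the covariate is a curve, conditioning on one factor leads to functional single index regression (FSIR). See [3] for the identifiability of its index and link, and [4] for their estimation.

Kernel estimators of functional expectile regression were studied in [5] for independent data and in [6] for spatial data. Chikr Elmezouar et al. [7] combined the spatial setting with the FSIR structure and obtained an almost complete rate of convergence. Their model restricts only the conditional mean, while their estimand is the expectile of the response given the index. This estimand makes sense along every direction, and their cross-validation rule [7, (4.4)] computes it along each candidate. One thus obtains a surface of expectiles at a single level, of which only one curve is retained. What does the whole surface determine?

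At level $1/2$ the answer is classical. By the Cramér–Wold argument [8], the conditional means given all projections determine the regression function, and they carry no further information. This fact underlies projection tests for functional data [9, 10] and expresses the injectivity of the Gaussian Radon transform [11]. To learn more about the conditional law one usually varies the level, as in expectile-assisted dimension reduction [12]. Finitely many disclosed conditional quantiles may fail to identify even a regression coefficient [13]. We know of no earlier result in which one level, seen along varying indices, identifies a nonparametric conditional law.

The closest mathematical work concerns zeros of solutions of the heat equation. Allen and Kon [14] proved that an exponentially decaying function on the line is determined, up to a factor, by the zeros of its Mexican hat wavelet transform. They also showed that algebraic decay is not enough. We borrow their idea of reading moments from zeros at large scales, together with the local description of nodal curves by Poláčik and Šverák [15]. Their uniqueness theorem does not apply here. Our functions grow at infinity, and the difference of two of them is only bounded, because the link is unknown. We handle this by an induction that treats all response thresholds together.

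The aim of this paper is to show that one level usually determines the entire joint law. We prove this for a Gaussian covariate of infinite rank, under growth conditions on the link and exponential tail conditions on the errors. The surface then fixes every conditional quantile, expectile and expected shortfall given the full curve, although none of these need have single index form. The theorem is false for vector covariates.

Section 2 sets out the model. Section 3 states the identification theorem and the results on its sharpness. Section 4 treats spatial dependence, the choice of level and quantiles. Section 5 gives an explicit example and Section 6 concludes. All proofs are in the Appendix.

## 2. Materials and methods

### 2.1. Spatio-functional framework

Let $\mathcal F$ be a separable Hilbert space and let $(X_{\mathbf i},Y_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field in $\mathcal F\times\mathbb R$. Except in Section 4.1, only the law of one pair $(X,Y)$ matters. Throughout, $X$ is centred Gaussian. The set of standardized indices
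$$\mathcal V=\{\langle\theta,X\rangle:\ \theta\in\mathcal F,\ \mathbb E\langle\theta,X\rangle^2=1\}$$
carries the $L^2$ distance.

For $V\in\mathcal V$, the variable $X-V\,\mathbb E[VX]$ is independent of $V$. This defines conditioning on $V=v$ for every $v$. Conditional laws given $X$ are chosen so that the almost sure bounds below hold everywhere. Two responses $Y,\tilde Y$ are always realized with the same $X$, and a tilde marks the objects attached to $\tilde Y$.

The letter $Z$ denotes an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. The Hermite polynomials are defined by $\phi^{(k)}=(-1)^k\mathrm{He}_k\,\phi$. We write $\mathcal H$ for the countable set of all their zeros, which is symmetric and contains $0$. Positive constants $c,C,\delta$ may change from line to line.

### 2.2. The expectile surface

Fix $0<q<1$ and put $\psi(u)=qu_+-(1-q)u_-$. For $V\in\mathcal V$ let
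$$m_y(v)=\mathbb E[\psi(Y-y)\mid V=v].\tag{2.1}$$
This function is continuous and strictly decreasing in $y$. Its zero $\xi_q(V,v)$ is the conditional $q$-expectile. The quantity estimated in [7] at a curve $x$ is $\xi_q(\langle\theta,X\rangle,\langle\theta,x\rangle)$.

We call $\xi_q$ the *expectile surface*. Two surfaces *agree on* $\mathcal O\subset\mathcal V$ if $\xi_q(V,\cdot)=\tilde\xi_q(V,\cdot)$ almost everywhere for each $V\in\mathcal O$.

## 3. Results

We work under the following conditions.

**(H1)** The covariance operator of $X$ has infinite rank.

**(H2)** $Y=r(U)+\varepsilon$, where $U\in\mathcal V$, $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[|\varepsilon|\mid X]\le C$.

**(H3)** The link $r$ is continuous, and $r(u')-r(u)\ge c(u'-u)-C$ for $u'\ge u$. For some $\gamma\ge1$ and $\beta_\pm>0$, we have $r(u)/|u|^\gamma\to\pm\beta_\pm$ as $u\to\pm\infty$.

**(H4)** $\mathbb E[e^{\delta|\varepsilon|}\mid X]\le C$.

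The function
$$Q(z)=\frac{\beta_-\mathbb E(z-Z)_+^\gamma}{\beta_-\mathbb E(z-Z)_+^\gamma+\beta_+\mathbb E(Z-z)_+^\gamma}$$
is an increasing homeomorphism from $\mathbb R$ onto $(0,1)$. The *exceptional levels* form the countable set
$$\mathcal E(r)=\{1/2\}\cup Q(\mathcal H).$$
If $\gamma=1$ and $\beta_+=\beta_-$, then $Q^{-1}(q)$ is the $q$-expectile of $Z$, and we denote this set by $\mathcal E_0$.

### 3.1. Comments on the assumptions

Condition (H1) holds for Brownian motion and the Ornstein–Uhlenbeck process. Gaussianity is a restriction that [7] does not impose. Condition (H2) is the FSIR model of [7] with a moment bound. No density, smoothness or independence is required of the errors.

Condition (H3) covers polynomials of odd degree, after a change of sign of $U$ if necessary, and their bounded continuous perturbations. The link need not be monotone. Some growth is needed, since a bounded link gives a bounded surface, which cannot detect a mean-preserving spread beyond that bound. The role of (H4) is shown by Theorem 2(ii).

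**Theorem 1.** *Assume (H1)–(H4) and let $q\notin\mathcal E(r)$. Let $\tilde Y$ satisfy (H2)–(H4) with its own index, link and constants. If $\xi_q$ and $\tilde\xi_q$ agree on $\mathcal V$, then $(X,Y)$ and $(X,\tilde Y)$ have the same law.*

A count of variables suggests why the rank matters. In $\mathbb R^d$ the surface depends on $d$ variables and the joint law on $d+1$. In infinite rank, any index can be blurred by an almost irrelevant one, and the amount of blur supplies the missing variable.

The theorem follows from a statement that needs only an open set of indices and allows heavy tails common to both models. Let $F(\cdot\mid X)$ be the conditional distribution function of $Y$.

**Proposition 3.1.** *Assume (H1)–(H3) and let $q\notin\mathcal E(r)$. Let $\tilde Y$ be any response such that, almost surely,*
$$|F(y\mid X)-\tilde F(y\mid X)|\le Ce^{-\delta|y-r(U)|}\quad\text{for all }y.\tag{3.1}$$
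*If $\xi_q$ and $\tilde\xi_q$ agree on a nonempty open subset of $\mathcal V$, then $(X,Y)$ and $(X,\tilde Y)$ have the same law.*

To examine sharpness, take $r(u)=u$ and errors independent of $X$. Call a centred error law *invisible at level $q$* if $U+\varepsilon$ has the same surface $\xi_q$ as $U+Z$.

**Theorem 2.** *Let $z$ be the $q$-expectile of $Z$.*

*(i) If $\mathrm{He}_k(z)=0$ with $k$ even, then $\phi\,(1+\eta\,\mathrm{He}_{k+2})$ is an invisible density for all small $\eta>0$.*

*(ii) For every $q$ there are invisible densities asymptotic to $c|x|^{-n}$ at $\pm\infty$, with $n$ arbitrarily large.*

*(iii) For every $q\in\mathcal E_0$ there are two distinct invisible laws whose responses satisfy (3.1).*

Thus, for the identity link, Proposition 3.1 is valid at level $q$ if and only if $q\notin\mathcal E_0$. The zeros of even-degree Hermite polynomials are dense in $\mathbb R$ [16, Section 8.22], so the conclusion of Theorem 1 fails on a dense set of levels. By (ii), no moment bound of finite order can replace (H4).

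The next result shows that (H1) cannot be dropped.

**Theorem 3.** *Let $X$ have finite rank and assume (H2)–(H4). Suppose that, for some $R$, $\Pr(\|X\|\le R,\ Y>y)>0$ for all $y$. Let $I\subset(0,1)$ be compact. Then some $\tilde Y$ satisfying (H2)–(H4), with the same index and link, has the same surface as $Y$ at every $q\in I$, although the two joint laws differ. The same holds in any rank for the surfaces restricted to standardized indices with $\|\theta\|\le M$, where $M$ is fixed.*

## 4. Discussion

### 4.1. The effect of spatial dependence

On a random field, distant sites can provide the blur. Suppose that $(X_{\mathbf i})$ is a stationary centred Gaussian field with
$$\operatorname{Cov}(\langle\theta,X_{\mathbf 0}\rangle,\langle\theta',X_{\mathbf i}\rangle)\to0\quad\text{as }\|\mathbf i\|\to\infty,\text{ for all }\theta,\theta'.\tag{4.1}$$
The mixing condition of [7] implies (4.1). Indeed, for a centred Gaussian pair with correlation $\rho$, the indicators of positivity have covariance $\arcsin(\rho)/(2\pi)$.

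**Corollary 4.1.** *Assume (4.1), with $X_{\mathbf 0}$ of any nonzero rank. Let $Y_{\mathbf 0}$ and $\tilde Y_{\mathbf 0}$ satisfy (H2)–(H4) relative to $X_{\mathbf 0}$, and let $q\notin\mathcal E(r)$. Suppose that their conditional $q$-expectiles given $\langle\theta,X_{\mathbf 0}\rangle+\langle\theta',X_{\mathbf i}\rangle$ coincide for all $\theta,\theta',\mathbf i$. Then $(X_{\mathbf 0},Y_{\mathbf 0})$ and $(X_{\mathbf 0},\tilde Y_{\mathbf 0})$ have the same law.*

Indices built from two sites therefore remove the obstruction of Theorem 3.

### 4.2. The choice of the level

Levels used in practice are rational. Although $\mathcal E_0$ is dense, it almost entirely avoids them.

**Theorem 4.** *The set $\mathcal E_0\setminus\{1/2\}$ is invariant under $q\mapsto1-q$ and contains at most one pair $\{q,1-q\}$ of algebraic numbers.*

For asymptotically linear links, Theorem 1 thus applies to at least two of the three levels $0.01$, $0.05$ and $0.1$ used in the simulations of [7].

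### 4.3. Comparison with quantiles

Value-at-risk has the same property, with exceptional levels that do not depend on the link.

**Theorem 5.** *Assume (H1), let $Y$ and $\tilde Y$ each satisfy (H2)–(H4), and let $\Phi^{-1}(q)\notin\mathcal H$. If their lower conditional $q$-quantiles given $V$ coincide almost surely for each $V\in\mathcal V$, then $(X,Y)$ and $(X,\tilde Y)$ have the same law.*

## 5. Numerical illustration

For asymptotically linear links,
$$2Q(z)-1=\frac{z}{\mathbb E|Z-z|}=\frac{z}{2\phi(z)+z(2\Phi(z)-1)}.\tag{5.1}$$

**Table 1.** The first exceptional levels above $1/2$.

| Degree $k$ | Zero $z$ of $\mathrm{He}_k$ | Level $Q(z)$ |
|---|---|---|
| 2 | $1$ | 0.9286 |
| 3 | $\sqrt3$ | 0.9904 |
| 4 | $(3-\sqrt6)^{1/2}$ | 0.8681 |
| 4 | $(3+\sqrt6)^{1/2}$ | 0.9986 |

For $k=2$, the proof of Theorem 2(i) allows $\eta=1/6$ and gives the density $(x^2-3)^2\phi(x)/6$. It has mean $0$, variance $1$ and kurtosis $7$. At the level $Q(1)$, no single index expectile distinguishes this error from a standard normal one.

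## 6. Conclusions

Under (H1)–(H4) and outside a countable set of levels, the single index expectiles at one level contain the whole joint law. This depends on the infinite rank of the covariate or, for a Gaussian field, on access to distant sites.

The results concern population quantities. The proof uses analytic continuation and gives no rate for recovering the law from estimated curves. We have proved the exceptional set exact only for the identity link and in the setting of Proposition 3.1. At nonzero roots of odd-degree Hermite polynomials our counterexamples have heavy tails, and we do not know whether any exist under (H4). Non-Gaussian covariates and the possible algebraic pair in Theorem 4 are also left open.

## Appendix

Write $P_\sigma h(a)=\mathbb E\,h(a+\sigma Z)$, so that
$$P_\sigma h(\sigma\zeta)=\int h(\sigma x)\,\phi(\zeta-x)\,dx.\tag{A.1}$$
We repeatedly use the following consequence of dominated convergence. If functions converge almost everywhere under a common polynomial bound, then their convolutions with $\phi$ converge locally uniformly, with all derivatives.

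Put $r_\infty(x)=\beta_+x_+^\gamma-\beta_-x_-^\gamma$. For $V\in\mathcal V$ let $\kappa=\mathbb E[VU]$. Given $V=v$, the variable $U$ has the law of $\kappa v+\sqrt{1-\kappa^2}\,Z$. Since $\psi$ is Lipschitz and positively homogeneous, (H2) and (H3) give
$$\mathbb E[|Y|\mid V=v]\le C(1+|\kappa v|)^\gamma,\qquad \lim_{\sigma\to\infty}\sigma^{-\gamma}m_y(\sigma x)=\psi(r_\infty(\kappa x)),\tag{A.2}$$
with $C$ independent of $V$. Also, the $q$-expectile of an integrable variable $T$ has modulus at most $\mathbb E|T|/\min(q,1-q)$.

*Proof of Theorem 1.* By (A.2), $\xi_q(V,\cdot)$ is bounded if $\kappa=0$, and it tends to $\operatorname{sign}(\kappa)\infty$ at $+\infty$ otherwise. Hence $\mathbb E[VU]$ and $\mathbb E[V\tilde U]$ have the same sign for every $V$. If $U\ne\tilde U$, the index proportional to $U-\tilde U$ contradicts this. So $U=\tilde U$.

Both $\xi_q(U,\cdot)-r$ and $\tilde\xi_q(U,\cdot)-\tilde r$ are bounded, so $r-\tilde r$ is bounded. Therefore $Y-r(U)$ and $\tilde Y-r(U)$ both have a bounded conditional exponential moment. Markov's inequality gives (3.1), and Proposition 3.1 applies. □

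*Proof of Proposition 3.1.* We use Lemmas 1–4 below. Let $\mathcal O$ be the open set. It contains an index correlated with $U$. After shrinking it and changing signs, we may assume that $\kappa>0$ on $\mathcal O$. Fix $V\in\mathcal O$.

*Step 1: the difference of the two models.* Define
$$K_y(v)=\mathbb E[(Y-y)_+-(\tilde Y-y)_+\mid V=v],$$
$$L_y(v)=\mathbb E[(y-Y)_+-(y-\tilde Y)_+\mid V=v].$$
Then $m_y-\tilde m_y=qK_y-(1-q)L_y$, and $K_y-L_y$ does not depend on $y$.

Given $X$, the difference defining $K_y$ has mean $\int_y^\infty(\tilde F-F)(x\mid X)\,dx$. By (3.1), its modulus is at most $C\min\{1,e^{\delta(r(U)-y)}\}$. Every $y$ equals $r(w)$ for some $w$, and (H3) then bounds this by $C\min\{1,e^{c\delta(U-w)}\}$. Conditioning on $V=v$, and arguing symmetrically for $L_y$, we obtain for all $v,w$
$$|K_{r(w)}(v)|\le C\min\{1,e^{\delta(\kappa v-w)}\},\qquad |L_{r(w)}(v)|\le C\min\{1,e^{-\delta(\kappa v-w)}\}.\tag{A.3}$$

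*Step 2: blurring the index.* By (H1), $\mathcal V$ contains an orthonormal sequence $(G_n)$ orthogonal to $V$. For all small $\sigma>0$, the indices $V_n=\sqrt{1-\sigma^2}\,V+\sigma G_n$ lie in $\mathcal O$. The sign of $\mathbb E[\psi(Y-y)\mid V_n=v]$ is that of $\xi_q(V_n,v)-y$. Hence
$$\mathbb E[\psi(Y-y)\mid V_n]\ \mathbb E[\psi(\tilde Y-y)\mid V_n]\ge0.$$
Apply Lemma 1 and pass to an almost everywhere convergent subsequence. By continuity, $P_\sigma m_y\cdot P_\sigma\tilde m_y\ge0$ on $\mathbb R$ for all small $\sigma$.

By Lemma 2, $P_\sigma(m_y-\tilde m_y)$ vanishes at every zero of $P_\sigma m_y$, for every $\sigma>0$. Lemmas 3 and 4 now give $K_y=0$ almost everywhere, for each $y$. The values of $\mathbb E(T-y)_+$ at rational $y$ determine the law of $T$. Thus $(V,Y)$ and $(V,\tilde Y)$ have the same law.

*Step 3: the joint law.* We finish with a standard analytic form of the Cramér–Wold argument (compare [17]). Fix $\theta\in\mathcal F$ and $\omega\in\mathbb R$, and put $G_s=(1-s)V+s\langle\theta,X\rangle$. The function
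$$s\mapsto\mathbb E\big[(e^{i\omega Y}-e^{i\omega\tilde Y})e^{iG_s}\big]$$
is entire. For small real $s$, $G_s$ is a multiple of an element of $\mathcal O$, so the function vanishes by Step 2. It therefore vanishes at $s=1$, and the joint characteristic functions coincide. □

**Lemma 1.** *Let $\mathcal G$ be a linear space of centred Gaussian variables. Let $V,G_n\in\mathcal G$ have variance one, with $\mathbb E[VG_n]=0$ and $\mathbb E[GG_n]\to0$ for all $G\in\mathcal G$. Let $0<\sigma<1$ and $\rho=\sqrt{1-\sigma^2}$. For integrable $f$, set*
$$h(v)=\mathbb E[f\mid V=v],\qquad h_n(v)=\mathbb E[f\mid\rho V+\sigma G_n=v].$$
*Then $h_n\to P_\sigma h(\rho\,\cdot)$ in $L^1(\phi)$.*

*Proof of Lemma 1.* We may replace $f$ by its conditional expectation given $\mathcal G$. The maps $f\mapsto h_n$ and $f\mapsto P_\sigma h(\rho\,\cdot)$ are linear contractions from $L^1$ to $L^1(\phi)$. The variables $\exp(G-\mathbb EG^2/2)$, $G\in\mathcal G$, span a dense subspace of the integrable variables measurable with respect to $\mathcal G$ [18]. So it suffices to treat one of them.

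In that case $h(v)=e^{bv-b^2/2}$ with $b=\mathbb E[GV]$, and $h_n(v)=e^{b_nv-b_n^2/2}$ with $b_n\to\rho b$. Finally, $P_\sigma h(\rho v)=e^{\rho bv-\rho^2b^2/2}$. □

**Lemma 2.** *Let $m,\tilde m$ be polynomially bounded Borel functions with $\liminf_{+\infty}m>0>\limsup_{-\infty}m$. Suppose that $P_\sigma m\cdot P_\sigma\tilde m\ge0$ on $\mathbb R$ for $0<\sigma<\sigma_0$. Then, for every $\sigma>0$, each real zero of $P_\sigma m$ is a zero of $P_\sigma\tilde m$.*

*Proof of Lemma 2.* The functions $W(a,t)=P_{\sqrt t}\,m(a)$ and $\tilde W(a,t)=P_{\sqrt t}\,\tilde m(a)$ are holomorphic on $\mathbb C\times\{\operatorname{Re}t>0\}$ and solve $\partial_tW=\frac12\partial_a^2W$. By the sign conditions and Gaussian tail bounds, the real zeros of $W(\cdot,t)$ stay in a bounded interval while $t>0$ stays bounded. In particular, there are finitely many at each time.

The following local analysis is that of [15, Lemma 3.1]. Let $a_0$ be a real zero of order $n$ of $W(\cdot,T)$. By the heat equation, the Taylor series of $W(a_0+x,T+\tau)$ contains only monomials $x^i\tau^j$ with $i+2j\ge n$. The terms with $i+2j=n$ form a nonzero multiple of
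$$p_n(x,\tau)=\sum_j\frac{n!}{2^jj!(n-2j)!}\,x^{n-2j}\tau^j.$$
Thus $s^{-n}W(a_0+s\zeta,T\pm s^2)$ extends holomorphically to $s=0$, where it is a nonzero multiple of $p_n(\zeta,\pm1)$.

The polynomials $p_n(\zeta,-1)=\mathrm{He}_n(\zeta)$ and $p_n(\zeta,1)=i^{-n}\mathrm{He}_n(i\zeta)$ have simple roots. For each sign, the implicit function theorem gives $n$ holomorphic root functions $\zeta(s)$. By Rouché's theorem, they account for all zeros near $a_0$. We draw two conclusions.

(a) With the minus sign all roots are real. So $(a_0,T)$ is a limit of simple real zeros at earlier times.

(b) With the plus sign there is no real root if $n$ is even. If $n$ is odd, the only real root is the one with $\zeta(0)=0$. It is odd in $s$, by the symmetry $(\zeta,s)\mapsto(-\zeta,-s)$. Hence $s\zeta(s)=\alpha(s^2)$ with $\alpha$ real analytic, and $W(a_0+\alpha(\tau),T+\tau)=0$ for small $\tau$ of either sign.

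Let $T^*$ be the supremum of the times $T$ such that $\tilde W$ vanishes at all real zeros of $W$ with $t<T$. At a simple zero with $t<\sigma_0^2$, the function $W$ changes sign, which forces $\tilde W=0$. By (a), $T^*\ge\sigma_0^2$.

Suppose that $T^*<\infty$. By (a), $\tilde W$ also vanishes at the zeros of time $T^*$. By compactness, every zero at a slightly later time lies on one of finitely many arcs of type (b). On each arc $\tilde W$ vanishes for $\tau<0$, hence also for $\tau>0$ by analyticity. This contradicts the definition of $T^*$. □

In the next two lemmas, (H2) and (H3) hold, $V$ is fixed with $\kappa>0$, and $z=Q^{-1}(q)$. Put $\Lambda(\zeta)=\mathbb E\,\psi(r_\infty(\zeta+Z))$. Then $\Lambda(-z)=0$. Moreover $\Lambda'(\zeta)=\mathbb E[Z\,\psi(r_\infty(\zeta+Z))]>0$, because $\psi\circ r_\infty$ is strictly increasing.

**Lemma 3.** *For each $y$ and all large $\sigma$, the function $P_\sigma m_y$ has a zero $a_y(\sigma)$ such that, as $\sigma\to\infty$,*
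$$a_y(\sigma)/\sigma\to-z,\qquad a_y(\sigma)-a_0(\sigma)\to by.$$
*The constant $b$ does not depend on $y$, and $b=0$ if $\gamma>1$.*

*Proof of Lemma 3.* By (A.1) and (A.2), $\sigma^{-\gamma}P_\sigma m_y(\sigma\zeta)\to\kappa^\gamma\Lambda(\zeta)$ locally uniformly, with derivatives. This gives the zero and the first limit.

The function $m_0-m_y$ is bounded by $|y|$. It tends to $qy$ at $+\infty$ and to $(1-q)y$ at $-\infty$. Hence
$$P_\sigma m_0(a_y)=P_\sigma(m_0-m_y)(a_y)\to y\,\{q\Phi(-z)+(1-q)\Phi(z)\}.$$
By the mean value theorem, the left side equals $(a_y-a_0)\,\sigma^{\gamma-1}\{\kappa^\gamma\Lambda'(-z)+o(1)\}$. The second limit follows. □

Call a family of Borel functions $(K_y,L_y)_{y\in\mathbb R}$ *admissible of order $k$* if:

- it satisfies (A.3) for some $C,\delta$;
- $K_y-L_y$ does not depend on $y$;
- with $D_y=qK_y-(1-q)L_y$, for each $y$ and all large $\sigma$,
$$(P_\sigma D_y)^{(k)}(a_y(\sigma))=0.\tag{A.4}$$

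**Lemma 4.** *If $q\notin\mathcal E(r)$ and $(K_y,L_y)$ is admissible of order $0$, then $K_y=0$ almost everywhere, for each $y$.*

*Proof of Lemma 4.* Let $(K_y,L_y)$ be admissible of some order $k$. We first show that the primitives
$$\hat K_y(v)=\int_{-\infty}^vK_y,\qquad \hat L_y(v)=-\int_v^\infty L_y$$
are admissible of order $k+1$. Their combination $\hat D_y$ is a primitive of $D_y$, so it satisfies (A.4) with $k+1$. Integrating (A.3) gives
$$|\hat K_{r(w)}(v)|\le Ce^{\delta(\kappa v-w)},\qquad|\hat L_{r(w)}(v)|\le Ce^{-\delta(\kappa v-w)}.\tag{A.5}$$
The function $g_y=K_y-K_0=L_y-L_0$ decays exponentially at $-\infty$ by its first expression, and at $+\infty$ by its second. With $J(y)=\int g_y$ and $\hat\Delta=\hat K_0-\hat L_0$, we have
$$\hat K_y-\hat L_y=\hat\Delta+J(y).\tag{A.6}$$
The main task is to prove that $J=0$.

*Step 1: $J$ is linear.* Put $f_\sigma(\zeta)=P_\sigma D_0(\sigma\zeta)$ and $\zeta_y=a_y(\sigma)/\sigma$. Since $D_0$ is bounded, (A.1) shows that each derivative of $f_\sigma$ is bounded uniformly in $\sigma$ and $\zeta$. As $D_y=D_0+(2q-1)g_y$, equation (A.4) reads
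$$\sigma f_\sigma^{(k)}(\zeta_y)=-(2q-1)\int g_y(v)\,\phi^{(k)}(\zeta_y-v/\sigma)\,dv.$$
In particular $f_\sigma^{(k)}(\zeta_0)=0$. By Taylor's formula and Lemma 3, the left side is $(a_y-a_0)f_\sigma^{(k+1)}(\zeta_0)+O(1/\sigma)$.

Choose a sequence $\sigma\to\infty$, independent of $y$, along which $f_\sigma^{(k+1)}(\zeta_0)$ has a limit $\ell$. Then
$$b\,\ell\,y=-(2q-1)\,\phi^{(k)}(-z)\,J(y).$$
The coefficient of $J(y)$ is nonzero because $q\notin\mathcal E(r)$. So $J(y)=\lambda y$ for a constant $\lambda$, and $\lambda=0$ if $\gamma>1$. Taking $w=\kappa v$ in (A.5) and $y=r(\kappa v)$ in (A.6), we also get
$$\sup_v|\hat\Delta(v)+\lambda\,r(\kappa v)|<\infty.\tag{A.7}$$

*Step 2: $\lambda=0$ also when $\gamma=1$.* We have
$$\hat D_0=q\hat\Delta+(2q-1)\hat L_0=(1-q)\hat\Delta+(2q-1)\hat K_0.$$
Here $\hat L_0$ is bounded on $[0,\infty)$ and $\hat K_0$ on $(-\infty,0]$. By (A.7), $\sigma^{-1}\hat D_0(\sigma x)\to-\lambda\kappa\,\psi(r_\infty(x))$, under the bound $C(1+|x|)$.

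Now $f_\sigma$ is the derivative of $\zeta\mapsto\sigma^{-1}P_\sigma\hat D_0(\sigma\zeta)$. Therefore
$$0=f_\sigma^{(k)}(\zeta_0)\to-\lambda\kappa\,\Lambda^{(k+1)}(-z).$$
For $k=0$ the last factor is positive. For $k\ge1$ it equals $\{q\beta_+-(1-q)\beta_-\}\,\phi^{(k-1)}(-z)$. If the term in braces vanished, $\Lambda$ would be odd and $z=0\in\mathcal H$. Since $z\notin\mathcal H$, the factor is nonzero in all cases, and $\lambda=0$.

*Step 3: iteration.* We now know that $\hat K_y-\hat L_y=\hat\Delta$ for all $y$, and $\hat\Delta$ is bounded by (A.7). At each point, one of the two bounds in (A.5) is at most $C$. So $\hat K_y$ and $\hat L_y$ are both uniformly bounded, and they satisfy (A.3). The primitives are thus admissible of order $k+1$.

Start from the given family of order $0$ and iterate. Each $g_y$ then has exponentially decaying primitives of all orders, so all its moments vanish. Its Fourier transform is analytic in a strip, hence zero. Thus $K_y=K_0$ almost everywhere, for each $y$. Taking $y=r(n)$ with $n\to\infty$ in (A.3) gives $K_0=0$ almost everywhere. □

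*Proof of Theorem 2.* Let $\chi(x)=\int_0^\infty e^{-\omega^2/2}\sin(\omega x)\,d\omega$, a rescaled Dawson function. Repeated integration by parts gives $\chi^{(j)}(x)\sim(-1)^jj!\,x^{-j-1}$ as $|x|\to\infty$. For $h\in\{\phi,\chi\}$, the Fourier representation gives
$$P_\sigma h^{(j)}(x)=s^{-j-1}h^{(j)}(x/s),\qquad s=\sqrt{1+\sigma^2}.\tag{A.8}$$

Let $g$ be a linear combination of derivatives of $\phi$ and $\chi$ of positive order, with $\phi+g''\ge0$. Then $\phi+g''$ is a centred probability density. If $\varepsilon$ has this density, then $\mathbb E(x-\varepsilon)_+=\mathbb E(x-Z)_++g(x)$. Since $\psi(u)=qu+(2q-1)u_-$,
$$\mathbb E\,\psi(\varepsilon+\sigma Z-x)=\mathbb E\,\psi(sZ-x)+(2q-1)P_\sigma g(x).$$
Given $V=v$, the response has the law of $\kappa v+\varepsilon+\sigma Z$ with $\sigma^2=1-\kappa^2$. The density is therefore invisible whenever
$$(2q-1)\,P_\sigma g(sz)=0\quad\text{for all }\sigma\in[0,1].\tag{A.9}$$

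(i) Take $g=\eta\phi^{(k)}$. Then (A.9) follows from (A.8). The density is nonnegative for small $\eta>0$ because $\mathrm{He}_{k+2}$ is bounded below.

(ii) Suppose that $q\ne1/2$, so $z\ne0$. By the three-term recurrence, $\mathrm{He}_j$ and $\mathrm{He}_{j+2}$ cannot both vanish at $z$. Hence $\phi^{(j)}(z)\ne0$ for arbitrarily large odd $j$. For such $j$ put
$$g_1=-\chi^{(j)}+\frac{\chi^{(j)}(z)}{\phi^{(j)}(z)}\,\phi^{(j)}.$$
If $q=1/2$, put $g_1=-\chi^{(j)}$ with $j$ odd. In both cases $g_1$ satisfies (A.9), and $g_1''(x)\sim(j+2)!\,|x|^{-j-3}$ at both ends. For small $\eta>0$, the function $p=\phi+\eta g_1''$ is thus a strictly positive invisible density with the required tails.

(iii) Choose $k\ge1$ with $\mathrm{He}_k(z)=0$. Since $p(x)\ge c(1+|x|)^{-j-3}$, the function $p+\eta'\phi^{(k+2)}$ is positive for small $\eta'>0$. It is invisible by (A.9). The two conditional distribution functions differ by $\eta'\phi^{(k+1)}(y-U)$, so (3.1) holds. □

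*Proof of Theorem 3.* In finite rank, every $V\in\mathcal V$ is represented by some $\theta$ in the range of the covariance operator, and these $\theta$ are bounded in norm. It is therefore enough to treat indices with $\|\theta\|\le M$.

By (A.2), there is $y_0$ such that $\xi_q(V,v)\le y_0$ for all $V$, all $q\in I$ and all $|v|\le MR$. Let $A=\{\|X\|\le R,\ Y>y_0+1\}$, let $S$ be an independent uniform sign, and put $\tilde Y=Y+S\mathbb 1_A$. This response satisfies (H2)–(H4) with the same $U$ and $r$.

On $A$ we have $|V|\le MR$, so both responses exceed $\xi_q(V,V)$. Hence
$$\psi(\tilde Y-\xi_q(V,V))=\psi(Y-\xi_q(V,V))+qS\mathbb 1_A.$$
The right side has conditional mean zero given $V$, so the surfaces agree. The laws differ, because $\Pr(A)>0$ and strict convexity give $\mathbb E(1+\tilde Y^2)^{1/2}>\mathbb E(1+Y^2)^{1/2}$. □

*Proof of Corollary 4.1.* Condition (H1) was used only to produce the sequence $(G_n)$ in Step 2 of the proof of Proposition 3.1. For $V=\langle\theta,X_{\mathbf 0}\rangle$, let $G_n$ instead be the standardized residual of $\langle\theta,X_{\mathbf i_n}\rangle$ after regression on $V$, where $\|\mathbf i_n\|\to\infty$. By (4.1) and stationarity, $G_n$ is well defined for large $n$, and Lemma 1 applies with $\mathcal G$ the span of the indices at all sites. Each $V_n$ involves two sites only, and the rest of the argument is unchanged. □

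*Proof of Theorem 4.* The invariance follows from $Q(-z)=1-Q(z)$. We use the following result of Beukers [19, Corollary 1.4]. Let $E$-functions $f_1,\dots,f_n$ be linearly independent over $\overline{\mathbb Q}(x)$ and solve a homogeneous first order linear differential system over that field. Then their values at a nonzero algebraic point that is not a pole of the system are linearly independent over $\overline{\mathbb Q}$.

Consider the $E$-function
$$B(x)=\int_0^1e^{-xw^2}dw=\sum_{n\ge0}\frac{(-x)^n}{(2n+1)\,n!},$$
which satisfies $2xB'+B=e^{-x}$. For algebraic $\lambda_1>\lambda_2>0$, the four $E$-functions $e^{-\lambda_ix}$ and $B(\lambda_ix)$, $i=1,2$, solve a system whose only finite pole is $0$.

They are linearly independent over $\mathbb C(x)$. Indeed, Watson's lemma gives the divergent expansion
$$e^{-x}B(-x)\sim\sum_{n\ge0}\frac{(2n-1)!!}{(2x)^{n+1}},\qquad x\to+\infty.$$
Suppose that $\sum_i\{R_i(x)e^{-\lambda_ix}+S_i(x)B(\lambda_ix)\}=0$ with polynomials $R_i,S_i$. Then $R_1(x)+S_1(x)e^{\lambda_1x}B(\lambda_1x)$ is exponentially small as $x\to-\infty$. A rational function has a convergent expansion at infinity, so $S_1=0$, and then $R_1=0$. The same argument gives $S_2=R_2=0$. The four values at $x=1$ are therefore linearly independent over $\overline{\mathbb Q}$.

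With $\lambda=z^2/2$ and $z\neq0$, formula (5.1) becomes
$$e^{-\lambda}+2\lambda B(\lambda)=\sqrt{\pi/2}\ \frac{z}{2Q(z)-1}.$$
Elements of $\mathcal H$ are algebraic. If $Q$ were algebraic at two distinct positive elements of $\mathcal H$, the two left sides would have an algebraic ratio. This contradicts the linear independence just proved. □

*Proof of Theorem 5.* Replace (2.1) by $m_y(v)=q-\Pr(Y\le y\mid V=v)$. The lower quantile is at most $y$ exactly when $m_y(v)\le0$. So equal quantiles imply $m_y\tilde m_y\ge0$ almost everywhere, for every index.

The conditional quantile is bounded if $\kappa=0$, and tends to $\operatorname{sign}(\kappa)\infty$ as $v\to+\infty$ otherwise. For $V=U$ it stays within a constant of $r$, by Markov's inequality. As in the proof of Theorem 1, we obtain (3.1).

Fix $V$ with $\kappa>0$ and put $z=\Phi^{-1}(q)$. The function $m_y$ tends to $q$ at $+\infty$ and to $q-1$ at $-\infty$, so $P_\sigma m_y(\sigma\zeta)\to q-\Phi(-\zeta)$. Hence $P_\sigma m_y$ has zeros $a_y(\sigma)$ with $a_y(\sigma)/\sigma\to-z$. Put $D_y=m_y-\tilde m_y$. Lemmas 1 and 2, applied as before, give $P_\sigma D_y(a_y(\sigma))=0$.

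By (3.1) and (H3), $D_y$ decays exponentially, so the moment expansion of [14] can be used directly. If $\mu_k=\int v^kD_y(v)\,dv$ were its first nonzero moment, Taylor's formula would give
$$0=\sigma^{k+1}P_\sigma D_y(a_y(\sigma))\to\frac{(-1)^k}{k!}\,\mu_k\,\phi^{(k)}(-z)\ne0.$$
Thus all moments vanish and $D_y=0$ almost everywhere. It follows that $(V,Y)$ and $(V,\tilde Y)$ have the same law whenever $\kappa>0$. Step 3 of the proof of Proposition 3.1 completes the argument. □
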